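# Optimal Control of Monotone Behavioral-Feedback SIR Epidemic Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIR epidemic model with a state-dependent infection rate, in which a planner must keep the fraction of infected agents below a threshold while minimizing the time integral of the intervention. Alutto, Cianfanelli, Como, Fagnani and Parise proved that the *filling-the-box* strategy is the unique optimal control when the infection rate is positive and $\mathcal C^2$, and the reproduction number has positive derivative in the susceptible fraction and nonpositive derivative in the infected fraction. We give a short, self-contained proof of their theorem. The construction and analysis of a value function are replaced by one scalar comparison with the candidate trajectory. The infection rate is never differentiated, so the proof also covers positive Lipschitz rates whose reproduction number is non-decreasing in the susceptible fraction and non-increasing in the infected fraction. It allows measurable controls, with uniqueness almost everywhere.

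**Key words.** Epidemic models, behavioral feedback, optimal control, state constraints, comparison principle.

**MSC codes.** 34H05, 49N35, 92D30

## 1. Introduction

During an outbreak, hospitals can treat only a limited number of patients at once, and measures that slow transmission are expensive. This raises the question of how to respect the hospital capacity at the least cost. Its usual setting is the Susceptible-Infected-Recovered (SIR) model [7]. Since people also change their contacts spontaneously, *behavioral-feedback* models, which go back to [3], let the infection rate depend on the epidemic state. Here that state consists of the fractions $x$ and $y$ of susceptible and infected agents.

For a constant infection rate and a linear cost, the question was answered by Miclo, Spiro and Weibull [9]. The planner should wait until $y$ reaches the capacity, hold it there for as long as it would otherwise grow, and then stop intervening. They named this strategy *filling the box*, and established its optimality by relaxing the problem to a space of measures. Related problems have been treated by the maximum principle [2] and by Hamilton–Jacobi verification [4]. Molina and Rapaport [10] used Green's theorem for the dual problem of minimizing the infection peak under a budget. Their extension to planar systems [11] allows state-dependent rates. It requires, however, that the incidence increase with $y$ wherever the uncontrolled infection grows, which can fail under strong behavioral feedback.

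The work closest to this paper is that of Alutto, Cianfanelli, Como, Fagnani and Parise [1]. They show that filling the box is the unique optimal control for every positive $\mathcal C^2$ infection rate whose reproduction number satisfies $R_x>0$ and $R_y\le0$. Theirs is the only proof of this statement that we know. It divides the state space along a backward orbit and studies the point at which each uncontrolled orbit meets the threshold. This hitting map is shown to be $\mathcal C^2$ and to extend continuously to the dividing orbit, and one of its partial derivatives is bounded through a transport equation. A candidate value function is then built from it and verified.

Our contribution is a proof that needs none of these constructions. We add to $y$ the accumulated effect of the control $u$, setting
$$w(t)=y(t)+\gamma\int_0^t u(s)y(s)\,ds,$$
where $\gamma$ is the recovery rate. For each unit by which $x$ decreases, $w$ changes by $1-1/R(x,y)$, whatever the control. If $R$ is non-increasing in $y$, lowering $y$ can only increase this amount. It follows that filling the box makes $w$ smallest at each level of $x$ until the intervention ends. Evaluating this comparison at the last such level gives optimality, and the case of equality gives uniqueness. Only positivity and Lipschitz continuity of the rate, and weak monotonicity of $R$, are used.

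Several ingredients come from earlier work. Orbits are parametrized by $x$ in [9, 10], and the identity for $\dot w$ is a rearrangement of the differential form used in [10, 11]. The comparison is modeled on the minimality property of Skorokhod's reflection [12], [6, Chapter 2]; see [8] for comparison theorems for reflected equations in singular control. The finite-cost estimate in Lemma 4.1, and the use of $uy\le u\bar y$ (with $\bar y$ the threshold) and of its equality case, follow [1, Section 4.2]. All of these steps are proved below. The only external result we invoke, beyond basic calculus, is the existence and uniqueness theorem for ODEs.

Section 2 describes the model and states the theorem. Section 3 contains the one fact needed about the uncontrolled dynamics. Section 4 proves the theorem, and Section 5 concludes.

### 1.1. Notation

We write $\mathbb R_+=[0,+\infty)$ and $[a]_+=\max\{a,0\}$. Solutions of ODEs are locally absolutely continuous, and relations involving time derivatives hold almost everywhere (a.e.).

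## 2. Controlled Behavioral-Feedback SIR Epidemic Model

This section recalls the problem posed in [1] and states the result.

### 2.1. Model definition

Let $\mathcal S=\{(x,y)\in\mathbb R_+^2: x+y\le1\}$. Given a recovery rate $\gamma>0$ and an infection rate $\beta:\mathcal S\to(0,+\infty)$, the *reproduction number* is
$$R(x,y)=\frac{\beta(x,y)\,x}{\gamma}.$$
A *control* is a measurable function $u:\mathbb R_+\to[0,1]$. The dynamics are
$$\dot x=-(1-u)\gamma R(x,y)\,y,\qquad \dot y=\gamma\big((1-u)R(x,y)-1\big)y. \tag{2.1}$$
The following assumption is in force throughout.

**Assumption 1.** The rate $\beta$ is Lipschitz on $\mathcal S$, and $R$ is non-decreasing in $x$ and non-increasing in $y$.

For two points $(x,y)$ and $(x',y')$ of $\mathcal S$, it gives
$$x\le x',\quad y\ge y'\quad\Longrightarrow\quad R(x,y)\le R(x',y'), \tag{2.2}$$
because the intermediate point $(x,y')$ also lies in $\mathcal S$.

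**Proposition 2.1.** *Let Assumption 1 hold. For every control and every initial state $(x_0,y_0)$ in $\mathcal S$ with $y_0>0$, system (2.1) has a unique solution $(x,y):\mathbb R_+\to\mathcal S$. Along it, $x$ is non-increasing, $y$ is positive, and $\dot x+\dot y=-\gamma y$.*

The standard proof is given in the Appendix.

### 2.2. Problem statement

Fix a threshold $\bar y$ in $(0,1]$ and an initial state $(x_0,y_0)$ in $\mathcal S$ with $0<y_0\le\bar y$. A control is *feasible* if its solution satisfies $y(t)\le\bar y$ for all $t\ge0$. It is *optimal* if it is feasible and minimizes
$$J(u)=\int_0^{+\infty}u(t)\,dt$$
among feasible controls.

### 2.3. Main result

For $x>0$, let
$$\rho(x,y)=1-\frac1{R(x,y)}.$$
Like $R$, this function is non-increasing in $y$. The filling-the-box feedback is
$$\mu(x,y)=\begin{cases}0&\text{if } y<\bar y,\\ [\rho(x,\bar y)]_+&\text{if } y=\bar y,\end{cases}$$
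with the convention $\mu(0,\bar y)=0$.

**Theorem 2.2.** *Let Assumption 1 hold, let $\bar y\in(0,1]$, and let $(x_0,y_0)\in\mathcal S$ satisfy $0<y_0\le\bar y$. Then there is an optimal control $u^*$, piecewise continuous and right-continuous, whose solution $(x^*,y^*)$ satisfies*
$$u^*(t)=\mu\big(x^*(t),y^*(t)\big)\qquad\text{for all } t\ge0. \tag{2.3}$$
*Every optimal control equals $u^*$ a.e. In particular, every right-continuous optimal control equals $u^*$ everywhere.*

**Remark 1.** Theorem 2.3 of [1] assumes that $\beta$ is $\mathcal C^2$ with $x\beta_x+\beta>0$ and $\beta_y\le0$. These conditions imply Assumption 1. The minimum in [1] is taken over piecewise continuous, right-continuous controls, a class that contains $u^*$. Hence Theorem 2.2 includes that theorem in full.

## 3. Uncontrolled Behavioral-Feedback SIR Epidemic Model

We need one property of (2.1) with $u\equiv0$. It follows from a standard fact, which we use again in Section 4.

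**Lemma 3.1.** *Let $f$ be absolutely continuous on $[a,b]$, with $f(a)\le0$ and $\dot f\le0$ a.e. on $\{f>0\}$. Then $f\le0$ on $[a,b]$.*

*Proof.* If $f(t)>0$, let $s$ be the last zero of $f$ before $t$. Then $f>0$ on $(s,t]$, so $f(t)=\int_s^t\dot f\le0$, a contradiction. ∎

**Lemma 3.2.** *Let Assumption 1 hold. Suppose that $y(t_0)=\bar y$, that $R(x(t_0),\bar y)\le1$, and that $u=0$ on $[t_0,+\infty)$. Then $y(t)\le\bar y$ and $\mu(x(t),y(t))=0$ for all $t\ge t_0$.*

*Proof.* At any time $t\ge t_0$ with $y(t)\ge\bar y$, (2.2) gives
$$R(x(t),y(t))\le R(x(t_0),\bar y)\le1.$$
Hence $\dot y\le0$ at such times, and Lemma 3.1 applied to $y-\bar y$ gives $y\le\bar y$. The same inequality shows that $\mu=0$ whenever $y=\bar y$. ∎

## 4. Proof of optimality

We define the candidate control, compare it with an arbitrary feasible control, and deduce Theorem 2.2. The hypotheses of the theorem are assumed throughout this section.

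### 4.1. Candidate optimal control

Follow the uncontrolled solution from $(x_0,y_0)$. Suppose that it never reaches the level $\bar y$, or that it first does so at a point where $R\le1$. Then $u^*\equiv0$ is feasible and satisfies (2.3), by Lemma 3.2 in the second case. Its cost is zero, and every control of zero cost vanishes a.e., so the theorem holds.

We may therefore assume that the uncontrolled solution first reaches the level $\bar y$ at a time $T_0\ge0$ and at a point $(\xi,\bar y)$ with $R(\xi,\bar y)>1$. Since $R(0,\bar y)=0$, we can choose $\bar x$ in $(0,\xi)$ with $R(\bar x,\bar y)=1$. By (2.2),
$$R(x,y)\ge1\qquad\text{for all }(x,y)\in\mathcal S\text{ with } x\ge\bar x,\ y\le\bar y. \tag{4.1}$$
Put $T_1=T_0+(\xi-\bar x)/(\gamma\bar y)$ and
$$u^*(t)=\begin{cases}\rho\big(\xi-\gamma\bar y(t-T_0),\,\bar y\big)&\text{if } T_0\le t<T_1,\\ 0&\text{otherwise.}\end{cases}$$
This function is piecewise continuous and right-continuous, has finite cost, and takes values in $[0,1)$ by (4.1). Its solution is the uncontrolled one up to $T_0$. Substitution in (2.1) then shows that
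$$x^*(t)=\xi-\gamma\bar y(t-T_0),\qquad y^*(t)=\bar y\qquad (T_0\le t\le T_1).$$
At time $T_1$ the state is $(\bar x,\bar y)$, and Lemma 3.2 applies from then on. Thus $u^*$ is feasible and satisfies (2.3).

### 4.2. Comparison with a feasible control

We first check that no feasible control of finite cost can keep $x$ above $\bar x$ forever.

**Lemma 4.1.** *If $u$ is feasible and $J(u)<+\infty$, there is a first time $\tau<+\infty$ at which $x(\tau)=\bar x$.*

*Proof.* Otherwise $x>\bar x$ at all times, and (4.1) gives $\dot y\ge-\gamma uy$. Hence $y\ge y_0e^{-\gamma J(u)}$, and
$$\dot x+\dot y=-\gamma y\le-\gamma y_0e^{-\gamma J(u)}<0$$
on all of $\mathbb R_+$. This contradicts $x+y\ge0$. ∎

The next lemma is the main step.

**Lemma 4.2.** *For $u$ and $\tau$ as in Lemma 4.1,*
$$\int_0^\tau u(t)y(t)\,dt\ \ge\ \bar y\,J(u^*).$$

*Proof.* Let $w(t)=y(t)+\gamma\int_0^t uy$, and define $w^*$ likewise from $u^*$. On $[0,\tau]$ we have $\bar x\le x\le x_0$, and (2.1) gives
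$$\dot w=\gamma(1-u)\big(R(x,y)-1\big)y=-\rho(x,y)\,\dot x. \tag{4.2}$$

Since $\dot x^*<0$ on $[0,T_1]$, we can write $y^*(t)=Y(x^*(t))$ there, with $Y$ continuous on $[\bar x,x_0]$. Define the $\mathcal C^1$ function
$$W(s)=y_0+\int_s^{x_0}\rho\big(r,Y(r)\big)\,dr,\qquad \bar x\le s\le x_0,$$
and let $f(t)=W(x(t))-w(t)$ for $t$ in $[0,\tau]$. By (4.2),
$$f(0)=0,\qquad \dot f=\big(\rho(x,y)-\rho(x,Y(x))\big)\,\dot x. \tag{4.3}$$

First apply (4.3) to the control $u^*$. The derivative vanishes, so $W(x^*)=w^*$ on $[0,T_1]$. Now $w^*=y^*\le\bar y$ on $[0,T_0]$, while $w^*\ge y^*=\bar y$ on $[T_0,T_1]$. Therefore
$$Y=\min\{W,\bar y\},\qquad W(\bar x)=w^*(T_1)=\bar y+\gamma\bar y\,J(u^*). \tag{4.4}$$

Next apply (4.3) to the control $u$. Wherever $f>0$, we have $y\le w<W(x)$. Feasibility gives $y\le\bar y$, so $y\le Y(x)$ by (4.4). As $\rho$ is non-increasing in $y$ and $\dot x\le0$, it follows that $\dot f\le0$ a.e. on $\{f>0\}$. Lemma 3.1 yields $f(\tau)\le0$, that is,
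$$\bar y+\gamma\bar y\,J(u^*)=W(\bar x)\le w(\tau)=y(\tau)+\gamma\int_0^\tau uy\,dt.$$
Since $y(\tau)\le\bar y$, the claim follows. ∎

**Remark 2.** Lemma 4.2 takes the place of the bound $V_y\le1/(\gamma\bar y)$ on the candidate value function in [1], whose derivation runs through Lemmas 3.2, 3.3, 3.5, 3.6 and 4.2 of that paper. The functions $Y$ and $W$ describe a single trajectory, so no dependence on initial conditions has to be studied. In contrast with the Green's theorem arguments of [10, 11], we need not show that the competing orbit lies below the candidate, nor join the two into a closed curve.

### 4.3. Proof of Theorem 2.2

*Optimality.* Since $J(u^*)$ is finite, it suffices to consider a feasible $u$ of finite cost. Feasibility and Lemma 4.2 give
$$\bar y\,J(u)\ \ge\ \int_0^{+\infty}uy\,dt\ \ge\ \bar y\,J(u^*). \tag{4.5}$$
Hence $u^*$ is optimal.

*Uniqueness.* Let $u$ be optimal. Then equality holds in (4.5), so
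$$u=0\quad\text{a.e. on }\{y<\bar y\}. \tag{4.6}$$
The solution is therefore the uncontrolled one until it first reaches the level $\bar y$. This happens at time $T_0$, with $x(T_0)=\xi>\bar x$, so $\tau>T_0$.

On $[T_0,\tau]$, (4.1) and (4.6) give $\dot y\ge0$ a.e. on $\{y<\bar y\}$. Lemma 3.1 applied to $\bar y-y$, together with feasibility, shows that $y\equiv\bar y$ on this interval. Then (2.1) forces $u=\rho(x,\bar y)$ and $\dot x=-\gamma\bar y$ a.e. on $[T_0,\tau]$. Thus $\tau=T_1$ and $u=u^*$ a.e. on $[0,T_1]$.

Because $J(u)=J(u^*)$ and $u^*$ vanishes after $T_1$, we also have $u=0$ a.e. after $T_1$. So $u=u^*$ a.e. on $\mathbb R_+$. Finally, two right-continuous functions on $\mathbb R_+$ that agree a.e. agree everywhere. ∎

## 5. Conclusion

For a positive Lipschitz infection rate with $R$ non-decreasing in $x$ and non-increasing in $y$, the optimality and uniqueness of filling the box under a linear cost follow from the identity (4.2) and a sign argument.

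The proof also separates the roles of the two monotonicity conditions. Monotonicity in $x$ serves only to determine the sign of $R-1$, in Lemma 3.2 and in (4.1). Monotonicity in $y$ also drives the comparison in Lemma 4.2, which shows that intervening early cannot reduce the weighted effort $\int uy\,dt$ of a feasible control of finite cost. This is consistent with the numerical counterexample in [1, Section 5], where $R$ increases with $y$ and an earlier intervention is cheaper.

## Appendix A. Proof of Proposition 2.1

We use Carathéodory's theorem in the following form [5, Section I.5]. Let $F:\mathbb R_+\times\mathbb R^2\to\mathbb R^2$ be measurable in $t$. Suppose that, on each compact set of states, $F$ is bounded and Lipschitz in the state, uniformly in $t$. Then every initial value problem for $\dot p=F(t,p)$ has a unique maximal solution, and this solution is defined for all later times if it stays bounded.

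Extend $\beta$ to a positive Lipschitz function on $\mathbb R^2$ by composing it with the nearest-point projection onto $\mathcal S$. The theorem then applies to (2.1), and the maximal solution satisfies
$$x(t)=x_0\exp\Big(-\int_0^t(1-u)\beta y\,ds\Big),\qquad y(t)=y_0\exp\Big(\int_0^t\big((1-u)\beta x-\gamma\big)\,ds\Big).$$
Thus $y>0$, and $x$ is nonnegative and non-increasing. Adding the two equations in (2.1) gives $\dot x+\dot y=-\gamma y<0$. The solution therefore stays in the compact set $\mathcal S$ and exists for all $t\ge0$. ∎
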